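# Clustering with Lower-Bounded Sizes under Nested Norms

Claude

*Autonomous unpublished manuscript*

### Tight Approximation Bounds for Exponents 1 < p < q

**Abstract** We study partitions of $n$ points of a metric space into any number of clusters of cardinality at least $k$. A cluster costs the $\ell_p$-norm of the distances to its centre, and a partition costs the $\ell_q$-norm of its cluster costs. For all fixed $1<p<q\le\infty$, we show that the best ratio achievable in polynomial time is $\Theta((\log n)^{1/p})$, unless P = NP. For finite $q$, it is also $\Theta((\log k)^{1/p})$ as a function of $k$. The lower bounds hold in Euclidean space of unbounded dimension. The algorithms are deterministic, also apply to $p=1$, and give a constant ratio for $p=q$. In particular, the total squared error of a microaggregation can be approximated within a constant, whereas the threshold for the largest squared error of a group is $\Theta(\log n)$.

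**Keywords** Clustering · Lower bounds on cluster sizes · Inapproximability · Approximation algorithms · Microaggregation

## 1 Introduction

When records are anonymised in groups, or customers are assigned to facilities that need a minimum turnover, a clustering is constrained by the sizes of its clusters rather than by their number. Abu-Khzam, Bazgan, Casel and Fernau [1] proposed a framework for such tasks. A local measure evaluates each cluster, and a norm combines the local costs. They studied nine combinations, which raises the question of how approximability depends on these two choices.

Known results suggest that the triangle inequality is all one needs for a constant ratio. Such ratios exist for the largest radius and the size-weighted sum of radii [2], and for the sum of distances [3, 16]. None of the lower bounds for metric instances in [1] exceeds 2.

We show that this expectation fails. Let the local measure be an $\ell_p$-norm and the global one an $\ell_q$-norm. Choosing $p>1$ penalises distant members of a cluster. Choosing $q>p$ penalises an uneven distribution of the error among the clusters, which is natural if no group should bear most of the information loss. As soon as both choices are made, the problem contains DOMINATING SET. We determine its approximability in this whole range, up to constant factors.

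Both bounds come from one mechanism. Dissolving a cluster releases points that can complete other clusters. They can be relayed over long distances, with each intermediate cluster receiving some points and handing on some of its own. For $1<p<q$, a relay can be cheap in one direction and expensive in the other, although the metric is symmetric. Choosing the clusters to dissolve then becomes a covering problem. Conversely, everything apart from this covering problem can be handled at a constant loss.

Section 2 defines the model and states the results. Section 3 constructs provisional centres, and Section 4 reduces clustering to a flow problem on them. Section 5 proves the lower bounds and can be read directly after Section 2. Section 6 completes the algorithms. Related work is discussed where it is used, and Table 1 in the conclusions summarises the results.

## 2 The Model

Let $d$ be a metric on a set $V$ of $n$ points, where distinct points may have distance 0, and let $2\le k\le n$. As in [1], a *$k$-cluster* is a partition of $V$ into sets of cardinality at least $k$. The local cost of a set $P$ is

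$$f_p(P):=\min_{c\in P}\big\|(d(c,v))_{v\in P}\big\|_p .$$

Exponents are rational or infinite, and $\log$ is the binary logarithm.

> **$(p,q)$-$k$-CLUSTER**
> **Input:** A metric $d$ on $V$ and an integer $k$.
> **Output:** A $k$-cluster $P_1,\dots,P_s$, for any $s$, that minimises $\|(f_p(P_1),\dots,f_p(P_s))\|_q$.

The pairs $(1,1)$, $(1,\infty)$ and $(\infty,\infty)$ are the variants $(\|\cdot\|_1^w,\mathrm{avg})$, $(\|\cdot\|_\infty^w,\mathrm{avg})$ and $(\|\cdot\|_\infty,\mathrm{rad})$ of [1]. Herold, Kipouridis and Spoerhase [11] study nested norms with a prescribed number of clusters and no lower bounds.

**Theorem 1** *For $1\le p\le q\le\infty$, the problem $(p,q)$-$k$-CLUSTER has a deterministic polynomial-time approximation with ratio*

- $O\big(\min\{\log n,\ \tfrac qp\log k\}^{1/p}\big)$ *if $p<q$, and*
- $O(1)$ *if $p=q$.*

*The hidden constants do not depend on $p$ or $q$.*

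**Theorem 2** *Fix $1<p<q\le\infty$. There are $c>0$ and $k_0$ such that, unless P = NP, no polynomial-time algorithm approximates $(p,q)$-$k$-CLUSTER*

- *within $c(\log n)^{1/p}$, if $k$ is part of the input, or*
- *within $c(\log k)^{1/p}$, for any fixed $k\ge k_0$.*

*This holds for integer points in unbounded dimension, with either the Euclidean or the $\ell_1$ distance.*

Microaggregation [9] measures a Euclidean cluster by $\mathrm{SSE}(P)$, the sum of squared distances to its centroid. Averaging over the centres $c\in P$ shows $\mathrm{SSE}(P)\le f_2(P)^2\le2\,\mathrm{SSE}(P)$. The case $p=2$ therefore gives:

**Corollary 1** *Over the $k$-clusters of a Euclidean point set, $\sum_P\mathrm{SSE}(P)$ can be approximated within $O(1)$ and $\max_P\mathrm{SSE}(P)$ within $O(\log n)$. If $k$ and the dimension are part of the input, the latter ratio is optimal up to a constant factor, unless P = NP.*

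## 3 Structural Properties and Provisional Centres

In Sections 3, 4 and 6 we assume $p\le q$. On vectors of dimension at most $n$, all $\ell_r$-norms with $r\ge\log n$ agree within a factor of 2. We therefore cap both exponents at $\log n$, so that

$$1\le\gamma:=q/p\le\log n .$$

We write $A\lesssim A'$ if $A\le C^pA'$ for an absolute constant $C$. Such a loss becomes an absolute constant when we take $p$-th roots at the end.

We allow the centre $c_P$ of a cluster to be any point of $V$. Replacing it by the nearest point of $P$ at most doubles each distance. The *load* of $P$ is $L_P:=\sum_{v\in P}d(c_P,v)^p$, and OPT denotes the minimum of $\|(L_P)_P\|_\gamma$. Thus OPT is at most the $p$-th power of the optimal global cost.

Splitting a cluster while retaining its centre does not increase this norm. We can hence fix an optimal partition $\mathfrak P$ with $k\le|P|<2k$ for all $P\in\mathfrak P$.

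Instances with $\mathrm{OPT}=0$ are solved by grouping coincident points. The convex programs below have polynomial size and linear constraints. We treat them as solved exactly, since the exponentially small errors of the ellipsoid method only affect constants.

A *shipment* $x$ is a finite family of items, each with a receiver, a non-negative amount and a non-negative length. A fractional assignment of points to centres is a shipment whose lengths are distances. Let $\mathrm{load}_a(x)$ be the sum of amount · length$^p$ over the items with receiver $a$. Let $\mathrm{tail}(x)$ be the sum of amount · length$^q$ over all items, and define

$$\mathrm{val}(x):=\Big(\sum_a\mathrm{load}_a(x)^\gamma+\mathrm{tail}(x)\Big)^{1/\gamma}.$$

The second term is the strengthening used by Azar and Epstein [6] in scheduling. For integral amounts it is at most the first term.

**Lemma 1** *Let $C\ge1$.*

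1. *The function* val *is monotone and subadditive. Multiplying all amounts by $C$ multiplies it by at most $C$, and multiplying all lengths by $C$ multiplies it by $C^p$.*
2. *A non-negative matrix $M$ with row and column sums at most $C$ satisfies $\|Mu\|_\gamma\le C\|u\|_\gamma$.*
3. *Suppose that each item of $x$ has a label $i$ and length at most $u_i$. If the total amount per label and per receiver is at most $Ck$, then $\mathrm{val}(x)\le2C\|(ku_i^p)_i\|_\gamma$.*

*Proof* Subadditivity follows from Minkowski's inequality and $(s+t)^{1/\gamma}\le s^{1/\gamma}+t^{1/\gamma}$. The rest of (1) is immediate. For (2), sum Jensen's inequality $|\sum_jM_{ij}u_j|^\gamma\le C^{\gamma-1}\sum_jM_{ij}|u_j|^\gamma$ over $i$. In (3), the loads are bounded by (2), and $\mathrm{tail}(x)\le Ck\sum_iu_i^q\le C\sum_i(ku_i^p)^\gamma$. □

In particular, if each length is bounded by a sum of two or three terms, we may estimate the terms separately. The next lemma is the rounding of Shmoys and Tardos [14], stated for flows.

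**Lemma 2** *Consider a network with integral balances and capacities, in which some uncapacitated arcs have lengths. View the flow on these arcs as a shipment to their heads. Let $f$ be a feasible flow in which each node receives at most $n$ units, and let $c$ be a non-negative linear cost. One can compute in polynomial time an integral feasible flow $f'$, supported on the support of $f$, with*

$$c(f')\le c(f)\qquad\text{and}\qquad\mathrm{val}(f')\le\mathrm{val}(f)+2\,\mathrm{tail}(f')^{1/\gamma}.$$

*Proof* Delete the arcs that $f$ does not use. For each receiver $a$, sort its incoming items by non-increasing length and cut them into slots of amount 1, the last one possibly smaller. Route each slot through a new node, joined to $a$ by an arc of capacity 1. Let $f'$ be an integral minimum-cost flow in this network.

A unit in any slot but the first contributes at most the load of the preceding slot under $f$. The contributions of the first slots form a vector of $\ell_\gamma$-norm at most $\mathrm{tail}(f')^{1/\gamma}$. Adding the tail term of val gives the claim. □

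Put $\varepsilon:=1/40$ and $\delta:=\lfloor\varepsilon k\rfloor$. Let $N_k(c)$ be a set of $k$ points nearest to $c$. We now compute centres that each lack only $\delta$ points. The rounding adapts the filtering technique for facility location [15].

**Proposition 1** *One can compute in polynomial time a set $J$ of centres, located at not necessarily distinct points of $V$, together with radii $r_a$, disjoint sets $K_a\subseteq V$ of cardinality $k-\delta$, and a fractional assignment $h$ of $V$ to $J$, such that:*

- *(a) $d(v,a)\le r_a$ for $v\in K_a$, and $\sum_{v\in N_k(a)}d(v,a)^p\le kr_a^p$;*
- *(b) $h$ assigns at most $960k$ to each centre, and $\mathrm{load}_a(h)\le kr_a^p$;*
- *(c) $\mathrm{val}(h)+\|(kr_a^p)_{a\in J}\|_\gamma\lesssim\mathrm{OPT}$.*

We call $K_a$ the *core* of $a$.

*Proof* *Candidates.* Initially all points are unclaimed. While at least $k-\delta$ unclaimed points remain, choose a pair $(c,\rho)$ with minimum $\rho$ such that

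- $\sum_{v\in N_k(c)}d(v,c)^p\le k\rho^p$, and
- at least $k-\delta$ unclaimed points lie within distance $\rho$ of $c$.

Create a candidate $a$ at $c$ with $\rho_a:=\rho$, and claim $k-\delta$ of these points as its core. The radii are non-decreasing over time.

For $P\in\mathfrak P$, let $\rho_P:=(80L_P/k)^{1/p}$. All but at most $k/80$ points of $P$ lie within $\rho_P$ of $c_P$. Once all candidates of radius at most $\rho_P$ exist, fewer than $(1-\varepsilon)k$ points of this ball are unclaimed. So at least $k/80$ points of $P$ lie in cores of candidates $a$ with $\rho_a\le\rho_P$ and $d(a,c_P)\le2\rho_P$.

Cores have at most $k$ points. By Hall's theorem, each $P$ can be mapped to such a candidate so that no candidate is used more than 80 times. This gives an integral solution of the convex program

$$\min\ \sum_ay_a(k\rho_a^p)^\gamma+\sum_ay_a\Big(\frac{\mathrm{load}_a(x)}{y_a}\Big)^\gamma+\mathrm{tail}(x)$$

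$$\text{subject to}\quad\sum_ax_{va}=1,\qquad0\le x_{va}\le y_a\le1,\qquad\sum_vx_{va}\le160k\,y_a ,$$

where terms with $y_a=0$ are zero. By Lemma 1, the $\gamma$-th root of the optimum is $\lesssim\mathrm{OPT}$. Let $(x,y)$ be optimal.

*Selection.* Let $\mu(a)$ be the least radius of a ball around $a$ with $y$-mass at least $1/2$. Scan the candidates by non-decreasing $\mu$. Make $a$ a leader unless an earlier leader lies within $2\mu(a)$. Attach each candidate $a$ to a nearest leader $z$. Then $d(a,z)\le2\mu(a)$, and hence $\mu(z)\le3\mu(a)$. Every other leader is more than $2\mu(z)$ away from $z$, so the ball of radius $\mu(z)$ around $z$ is attached to $z$.

Sort the candidates attached to $z$ by their distance from $z$. Cut the list into minimal consecutive blocks of mass at least $1/2$, and a remainder of mass below $1/2$. From each block, put a candidate with minimum $\rho_a$ into $J$. Let $\varphi$ map the first block to its own representative. Let it map every later block, and the remainder, to the representative of the preceding block.

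Blocks have mass below $3/2$, and the first block lies within $\mu(z)$ of $z$. Hence

$$d(a,\varphi(a))\le5\mu(a),\qquad y(\varphi^{-1}(j))\le3,\qquad\sum_{j\in J}(k\rho_j^p)^\gamma\le2\sum_ay_a(k\rho_a^p)^\gamma .$$

*Assignment.* For a point $v$, let $d_v$ be a median of $d(v,a)$ under the distribution $(x_{va})_a$. Keep only the entries with $d(v,a)\ge d_v$ and renormalise, which at most doubles them. The ball of radius $d_v$ around $v$ has $y$-mass at least $1/2$, so each retained entry satisfies $\mu(a)\le2d(v,a)$.

Obtain $h$ by redirecting these entries through $\varphi$. Lengths grow by a factor of at most 11, and each centre receives at most $2\cdot160k\cdot3=960k$. Hölder's inequality gives

$$\Big(\sum_{a\in\varphi^{-1}(j)}\mathrm{load}_a(x)\Big)^\gamma\le3^{\gamma-1}\sum_{a\in\varphi^{-1}(j)}y_a\Big(\frac{\mathrm{load}_a(x)}{y_a}\Big)^\gamma .$$

Thus $\mathrm{val}(h)\lesssim\mathrm{OPT}$. Finally, define $r_a$ by $kr_a^p=\max\{k\rho_a^p,\mathrm{load}_a(h)\}$. □

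If $|J|=1$, the single cluster $V$ has load $\lesssim\mathrm{OPT}$ and we are done. From now on let $|J|\ge2$.

## 4 Connection to a Supply Problem

For the sum of distances, Svitkina [16] and Ahmadian and Swamy [3] turn almost full clusters into full ones by treating a closed facility as a supplier. We follow this idea. For $q>p$, however, closing a centre has no fixed price. Its points may have to be spread over many receivers, and different closures compete for these receivers. We therefore make the spreading part of the flow.

Let $F$ be the set of *free* points, which lie in no core. Put $r_v:=0$ for $v\in V$, and define a metric on the disjoint union of $V$ and $J$ by

$$\hat d(i,j):=d(i,j)+r_i+r_j\qquad(i\ne j).$$

For $a\in J$, let $\ell(a):=\min\{\hat d(a,b):b\in J\setminus\{a\}\}$. A *transport arc* is a pair $(i,a)$ with $i\in F\cup J$ and $a\in J\setminus\{i\}$. Its length is $\hat d(i,a)$. For amounts on these arcs, $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ denote the totals entering and leaving a node.

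> **SUPPLY**
> **Input:** $J$, $F$, $\hat d$ and $k$.
> **Output:** A set $W\subseteq J$ of *sources* and amounts $x\ge0$ on the transport arcs that minimise $\mathrm{val}(x)$ subject to:
> - $\mathrm{out}(v)\le1$ for $v\in F$,
> - $\mathrm{out}(s)\ge k$ for $s\in W$,
> - $\mathrm{in}(a)-\mathrm{out}(a)\ge\delta$ for $a\in J\setminus W$.

**Proposition 2** SUPPLY *has a solution $(W^*,x^*)$ with $\mathrm{val}(x^*)\lesssim\mathrm{OPT}$.*

*Proof* For $P\in\mathfrak P$, let $P^\circ$ consist of the $\lceil|P|/2\rceil$ points of $P$ nearest to $c_P$. Each $u\in P^\circ$ satisfies $d(c_P,u)^p\le2L_P/k$. Define

$$t_{Pa}:=\frac1{|P^\circ|}\sum_{u\in P^\circ}h_{ua}.$$

Then $\sum_at_{Pa}=1$ and $\sum_Pt_{Pa}\le1920$. Let $h'$ assign each $v\in P$ to $a$ with amount $t_{Pa}$. Split this amount according to $u$, and use

$$d(v,a)\le d(v,c_P)+d(c_P,u)+d(u,a).$$

The first term produces the loads $\sum_Pt_{Pa}L_P$ and a tail of at most $\sum_PL_P^\gamma$, so Lemma 1(2) applies. The second term is covered by Lemma 1(3), with the clusters as labels. The third term is dominated by $2h$. Hence $\mathrm{val}(h')\lesssim\mathrm{OPT}$.

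Let $o(v):=b$ for $v\in K_b$, and $o(v):=v$ for $v\in F$. Call $a$ *anchored* if $t_{Pa}>1/2$ for some $P$, and fix one such cluster $P(a)$. Distinct anchored centres have distinct clusters. Let $W^*$ be the set of the other centres, and define $x^*$ as follows.

- For anchored $a$ and $v\in P(a)\setminus K_a$, send one unit from $o(v)$ to $a$.
- For $s\in W^*$, $v\in K_s$ and $b\ne s$, send $4h'_{vb}$ from $s$ to $b$.

A free point sends at most one unit. A source sends at least $2(k-\delta)\ge k$. An anchored centre has net inflow at least

$$|P(a)\setminus K_a|-|K_a\setminus P(a)|=|P(a)|-|K_a|\ge\delta .$$

So the solution is feasible. Its amounts are dominated by $6h'$, and $\hat d(o(v),b)\le d(v,b)+2r_{o(v)}+r_b$. Every centre sends and receives $O(k)$, so Lemma 1(3) and Proposition 1(c) bound the two radius terms. □

For the converse we need a version of the nearest-neighbour map with bounded in-degree.

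**Lemma 3** *One can compute a map $\pi:J\to J$ without fixed points such that $\hat d(a,\pi(a))\le2\ell(a)$, every centre has at most two preimages, and all cycles have length 2.*

*Proof* Order the pairs of centres strictly, consistently with $\hat d$. Let $e(a)=\{a,\nu(a)\}$ be the first pair containing $a$. For each $b$, list the centres $a_1,a_2,\dots$ with $\nu(a_i)=b$ in the order of $e(a_i)$. Set $\pi(a_1):=b$, and $\pi(a_i):=a_{i-1}$ for $i>1$.

The bounds on distances and preimages follow directly. Moreover, $e(\pi(a))$ never comes after $e(a)$. So $e$ is constant on each cycle, which therefore has two elements. □

**Proposition 3** *From any solution $(W,x)$ of* SUPPLY *one can compute in polynomial time a $k$-cluster with $\|(L_P)_P\|_\gamma\lesssim\mathrm{val}(x)+\mathrm{OPT}$.*

*Proof* Call a shipment *cheap* if its value is $\lesssim\mathrm{val}(x)+\mathrm{OPT}$. A *drain* of a centre sends a total of exactly $k$ from it to other centres. Let

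$$W_0:=\{a\in J:\mathrm{out}(a)\ge\varepsilon k\}\supseteq W .$$

Rescaling the outgoing arcs gives each $s\in W_0$ a drain, and together these drains are cheap.

*Step 1: holdings and requests.* Each centre will *hold* fractions of points, and will record what it still lacks as *requests*. A request has a receiver $a$, a source $s$, an amount, and a length

$$\lambda\ge\max\{\hat d(s,a),\ell(s),\ell(a)\}.\tag{1}$$

Initially each centre holds its core. Delete the arcs entering $W_0$. For $a\notin W_0$, scale down the entering arcs to a total of $\mathrm{out}(a)+\delta\le2\varepsilon k$, where $\mathrm{out}(a)$ refers to the original $x$. Treat each remaining arc $(i,a)$ as follows.

- If $i\in F$, then $a$ holds that amount of the point $i$.
- If $i\in J\setminus W_0$, then that amount of $K_i$, spread evenly, passes from $i$ to $a$. These points lie within $\hat d(i,a)$ of $a$.
- If $i\in W_0$, the arc becomes a request with source $i$ and length $\hat d(i,a)$.

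Next, each $s\in W_0$ examines $\delta$ points $v\in N_k(s)\setminus K_s$. Call $v$ *close* to $s$ if $\hat d(v,s)<\ell(s)/2$. A point is close to at most one centre.

- If $v$ is free and close to $s$, then $s$ takes all of $v$. A centre $a$ that loses a fraction of $v$ gets a request of that amount, with source $s$ and length $\hat d(s,a)\le2\hat d(v,a)$.
- Otherwise $s$ gets a request of amount 1, with source $s$ and length $\ell(s)$.

We check that the requests of the last kind are cheap. If $v$ is not close to $s$, then $\ell(s)\le2d(v,s)+2r_s$, and Proposition 1(a) and (c) apply. If $v$ is close to $s$ and lies in a core $K_b$, then $\ell(s)\le\hat d(s,v)+\hat d(v,b)<\ell(s)/2+2r_b$, so $\ell(s)<4r_b$. Each point of $K_b$ occurs at most once in this way, so Lemma 1(3) applies.

At the end of this step, holdings and requests are cheap, and no point is held to a total extent above 1. For each centre, holdings and requests add up to at least $k$. Its requests total at most $2\varepsilon k$, and it holds at least $(1-2\varepsilon)k$ of its own core.

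*Step 2: limiting the requests per source.* For $s\in W_0$, sort the requests with source $s$ by non-decreasing length. Cut them into complete batches of amount $4\varepsilon k$ and a smaller remainder. The first batch and the remainder stay with $s$.

Every other batch selects a receiver of the preceding batch. Any $j$ complete batches have at least $2j$ distinct receivers. By Hall's theorem, all selections, over all sources, can be made distinct.

Make the selected centre $s'$ the source of its batch, and double the lengths in this batch. Condition (1) is preserved, because $\hat d(s,s')$ and $\ell(s')$ are at most a length from the preceding batch. The requests of the batch with receivers other than $s'$ total at least $2\varepsilon k$. If $s'\notin W_0$, scaling a copy of them by at most 20 gives $s'$ a drain.

Let $W_1$ consist of $W_0$ and the selected centres. Each member of $W_1$ has a drain and is the source of requests totalling at most $12\varepsilon k$. Drains and requests are still cheap.

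*Step 3: closing centres.* Choose $Z\subseteq J$ such that

$$s\in Z\iff s\in W_1\text{ and }\pi(s)\notin Z .$$

This can be satisfied on each 2-cycle of $\pi$, and it then determines all other centres. Close the centres in $Z$, release their holdings, and discard the requests that they receive. Some centre remains open, since $\pi(Z)\cap Z=\emptyset$.

Serve each remaining request with source $s$ from the released core of $z$, where $z:=s$ if $s\in Z$ and $z:=\pi(s)\in Z$ otherwise. A closed centre serves at most three sources. It thus supplies at most $36\varepsilon k\le(1-2\varepsilon)k$. By (1), the supplied points lie within $\hat d(z,a)\le3\lambda$ of the receiver $a$. Now every open centre holds at least $k$, and the holdings are cheap.

*Step 4: assigning the rest.* Redirect each drain arc $(z,b)$ with $z,b\in Z$ to the open centre $\pi(b)$. Its length at most triples, since $\ell(b)\le\hat d(z,b)$. Each open centre inherits the arcs of at most two others, so the drains of $Z$ remain cheap.

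Modify $h$ by passing everything assigned to $z\in Z$ along the drain of $z$, in proportion to the amounts. Consider a drain arc $(z,b)$ of amount $e$, and use $d(v,b)\le d(v,z)+\hat d(z,b)$. By Proposition 1(b), the first term adds a load of

$$\frac ek\,\mathrm{load}_z(h)\le e\,r_z^p\le e\,\hat d(z,b)^p ,$$

and its total tail is at most $\mathrm{tail}(h)$. The second term carries an amount of at most $960e$. So the modified assignment is cheap and uses only open centres.

Assign the fraction of each point that no centre holds according to this assignment. We obtain a cheap fractional assignment of $V$ in which every open centre receives at least $k$. View it as a flow in which each open centre consumes $k$ and passes its excess to a common sink. Lemma 2 with $c=\mathrm{tail}$ yields the $k$-cluster. □

## 5 Complexity Results

The reductions in [1] give gaps of at most 2 for metric instances. To obtain a growing gap, we reduce from the following problem.

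> **DOMINATING SET**
> **Input:** A graph $H=(U,E)$.
> **Output:** A smallest set of vertices that meets every closed neighbourhood $N[u]$.

It is NP-hard to approximate within $c\ln|U|$ for some $c>0$ [13]. On graphs of maximum degree at most $\Delta$, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [8].

Fix $1<p<q\le\infty$. Put $\gamma:=q/p\in(1,\infty]$ and $\beta:=1/\gamma\in[0,1)$. As before, $L_P$ is the sum of the $p$-th powers of the distances to the centre of $P$. In this section, centres belong to their clusters.

**Parameters.** Let $B\ge2$ bound the cardinalities of the closed neighbourhoods of $H$. Let $s$ be an integer with $|U|/B\le s\le|U|$. Set

$$D:=B^{c_1},\qquad R:=BD,\qquad S:=BR+1,\qquad m:=\lceil D^{(1+p)/2}\rceil .$$

Since $1<(1+p)/2<p$, a sufficiently large integer $c_1=c_1(p,q)$ ensures

$$2m\le D^p\qquad\text{and}\qquad B^2(BS/m)^{1-\beta}\le1.\tag{2}$$

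In particular, $R\le m$. Further, put

$$t:=\big\lceil(k/(Bm))^\beta\big\rceil,\qquad Q:=(BS)^{1-\beta}k^\beta D^p .$$

As $\beta<1$, there is an integer $c_2=c_2(p,q)$ such that every $k\ge B^{c_2}$ satisfies

$$k>\max\{B(S+m),\ Bmt,\ Q,\ 2Bk^\beta D^p\}.\tag{3}$$

**Construction.** Take distinct coordinate unit vectors $\mathbf a_u$, $\mathbf b_u$ and $\mathbf c_{u,j}$ for $u\in U$ and $1\le j\le m$. A *site* is a location that carries several points. There are three kinds.

- The *hub* is the origin. It carries $sk^2$ points.
- The *spider* of $u$ consists of the *stations* $D\mathbf a_u+i\,\mathbf b_w$ for $w\in N[u]$ and $0\le i\le R$. Each station carries $k$ points. The station $D\mathbf a_u$ is the *head*, and the other stations with a fixed $w$ form a *leg*. A spider has at most $S$ stations.
- The *sinks* of $w$ are the $m$ sites $R\,\mathbf b_w+D\,\mathbf c_{w,j}$. Each sink carries $k-t$ points.

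The following facts hold for both the Euclidean and the $\ell_1$ distance.

- Distinct sites are at least 1 apart, and consecutive stations are exactly 1 apart.
- A head is at distance $D$ from the hub. The tip of a leg for $w$ is within $2D$ of the sinks of $w$.
- Each spider, and each sink, is at distance at least $D$ from all sites outside it.
- Let $A_w$ consist of the sinks of $w$ and the spiders of all $u\in N[w]$. Sites outside $A_w$ have $\mathbf b_w$-coordinate 0, so they are at distance at least $R$ from the sinks of $w$.

By (3), the number of points is $n\le2sk^2$.

**Lemma 4** *If $H$ has a dominating set of size at most $s$, there is a $k$-cluster with $\|(L_P)_P\|_\gamma\le(2^{p+1}+2)(sk)^\beta D^p$.*

*Proof* Start with one cluster per station and per sink, and split the hub into $sk$ clusters of cardinality $k$. Dissolve the heads of the dominating vertices.

For each $w\in U$, choose a dominating vertex $u\in N[w]$. Give $mt$ points of its head to the first station of its leg for $w$. Each station of this leg gives $mt$ of its own points to the next one, and the tip gives $t$ points to each sink of $w$. This is possible because $Bmt<k$. At most $sk$ points of the dissolved heads remain, and we put them into distinct hub clusters.

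All clusters now have at least $k$ points. We use $|U|\le sB$ and $t\le2(k/(Bm))^\beta$ to bound the norm of the loads for each kind of site.

- The hub contributes at most $(sk)^\beta D^p$.
- The sinks contribute at most $(sBm)^\beta\,t(2D)^p\le2^{p+1}(sk)^\beta D^p$.
- The stations contribute at most $(sBR)^\beta mt\le2m(sk)^\beta\le(sk)^\beta D^p$, by (2). □

**Lemma 5** *Let $1\le\alpha\le B$. From a $k$-cluster with $\|(L_P)_P\|_\gamma\le\alpha(sk)^\beta D^p$, one can compute a dominating set of size at most $16\alpha s$.*

*Proof* Consider the clusters centred outside the hub. Call one *irregular* if at most $k/2$ of its points lie at the site of its centre. Its load is then at least $k/2$. If there were $s$ irregular clusters, the norm would be at least $s^\beta k/2$, contradicting (3). Each site outside the hub hosts at most one cluster that is not irregular.

Hence at most $2sBS$ clusters are centred at stations, and at most $2sBm$ at sinks. There are at most $n/k\le2sk$ clusters in total. By Hölder's inequality, any $j$ clusters have total load at most $j^{1-\beta}\alpha(sk)^\beta D^p$. Therefore

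$$\sum_{\text{all }P}L_P\le2\alpha s\,kD^p,\qquad\sum_{P\text{ at stations}}L_P\le2\alpha s\,Q,\qquad\sum_{P\text{ at sinks}}L_P\le2\alpha s\,BmtD^p.\tag{4}$$

Call a site *empty* if no cluster is centred there. We select four types of vertices, and show that there are at most $4\alpha s$ of each type.

1. *The spider of $u$ has an empty station.* Each of the $k$ points of this station contributes at least $D^p$ to the first sum in (4), or at least 1 to the second. So there are at most $(2\alpha sk+2\alpha sQ)/k\le4\alpha s$ such vertices.

2. *A sink of $w$ is empty.* Each of its $k-t\ge k/2$ points contributes at least $D^p$ to the first sum. So there are at most $4\alpha s$ such vertices.

3. *The clusters centred in the spider of $u$ contain at least $mt/(2B)$ points from outside this spider.* Each such point contributes at least $D^p$ to the second sum. Since $mt\ge m^{1-\beta}(k/B)^\beta$, inequality (2) bounds the number of these vertices by
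$$4\alpha s\,\frac{BQ}{mtD^p}\le4\alpha s\,B^{1+\beta}(BS/m)^{1-\beta}\le4\alpha s .$$

4. *The clusters centred at sinks of $w$ contain at least $mt/2$ points from outside $A_w$.* Each such point contributes at least $R^p$ to the third sum. So there are at most $4\alpha s\,B(D/R)^p\le4\alpha s$ such vertices.

It remains to show that every $w\in U$ is dominated. If $A_w$ has an empty site, then $N[w]$ contains a vertex of type 1 or 2. Otherwise each site of $A_w$ hosts a cluster of at least $k$ points. As the sinks lack $mt$ points in total, these clusters contain at least $mt$ points from outside $A_w$. Either half of them go to the sinks, and $w$ has type 4, or half of them go to the at most $B$ spiders, and some $u\in N[w]$ has type 3. □

*Proof of Theorem 2* Suppose that an algorithm has ratio $\rho$, and let $\alpha:=(2^{p+1}+2)\rho^p$. Run it on the construction for every admissible $s$, and keep the smallest dominating set obtained. The domination number of $H$ is one of these values of $s$. By Lemmas 4 and 5, we obtain a $16\alpha$-approximation for DOMINATING SET, provided that $\alpha\le B$.

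For the first claim, take $B=|U|$ and $k=B^{c_2}$. Then $n$ is polynomial in $|U|$. A ratio $\rho=c(\log n)^{1/p}$ with small $c$ contradicts [13].

For the second claim, take $B=\lfloor k^{1/c_2}\rfloor$ and graphs of maximum degree at most $B-1$. For large $k$, a ratio $\rho=c(\log k)^{1/p}$ with small $c$ contradicts [8]. □

*Remark 1* The one-way connection lies between a tip and its sinks. Points that cross towards the sinks are shared among $m$ clusters. Points that cross into a spider are shared among roughly $S\ll m$ clusters, which is more expensive because $q>p$. A leg with so few stations can still carry the required points cheaply because $p>1$.

Abu-Khzam et al. [1] ask whether the largest average distortion, without size weights, can be approximated within a constant. Our construction does not decide this. It does rule out a constant for every finite power mean of higher order, such as the root mean square.

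**Corollary 2** *For fixed $1<p<\infty$, the lower bounds of Theorem 2 also hold for minimising $\max_P|P|^{-1/p}f_p(P)$.*

*Proof* Use the construction with $\beta=0$. The solution of Lemma 4 has $L_P/|P|\le(2^{p+1}+2)D^p/k$.

Conversely, suppose that $L_P/|P|\le\alpha D^p/(2k)$ for all $P$, where $1\le\alpha\le B$. A cluster centred outside the hub with at least $2k$ points has $L_P/|P|\ge1/2$, which (3) excludes. So all clusters centred outside the hub have load at most $\alpha D^p$. The total load is at most $n\alpha D^p/(2k)\le\alpha skD^p$. The proof of Lemma 5 needs only these two bounds. □

## 6 Approximation Results

For $p=q=1$, constant ratios follow from lower-bounded facility location [3, 12, 16]. For squared distances, Arutyunova and Schmidt [4] obtain a constant when points may be assigned more than once. Epasto et al. [10] give parallel algorithms for sums of powers of distances, with a ratio linear in $k$. For $(p,q)=(1,\infty)$, the ratio in [1] is $4k-2$.

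By Section 4, it suffices to approximate SUPPLY. We combine greedy covering, in the manner of Wolsey [17], with the potential used for greedy $\ell_\gamma$ load balancing [5].

**Proposition 4** *One can compute in polynomial time a solution of* SUPPLY *with value $\lesssim\min\{\log n,\gamma\log k\}\cdot\mathrm{OPT}$.*

*Proof* Fix penalties $w_a\ge0$, to be specified below. For $W\subseteq J$ and capacities $X$ on the transport arcs, form a network in which every centre has demand $\delta$. All supply comes from a root, which has

- an arc of capacity 1 to each free point,
- an uncapacitated *source arc* to each member of $W$, and
- an uncapacitated *penalty arc* of cost $w_a$ to each centre $a$.

Only the penalty arcs have a cost. Let $\Delta(W,X)$ be the minimum cost of a feasible flow. The solution of Proposition 2 satisfies $\Delta(W^*,x^*)=0$, since surplus flow can be discarded. Put $\Psi:=\mathrm{val}^\gamma$ and $\Lambda:=\mathrm{val}(2x^*)\lesssim\mathrm{OPT}$.

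*The greedy step.* We maintain a pair $(W,X)$, starting with $W=\emptyset$. A *move* consists of

- an element $i\in J$, or the symbol 0,
- a power of two $\theta\in[1/(4n+4),1]$, and
- additional capacities $y\ge0$.

The move replaces $X$ by $X+y$. If $i\ne0$, it also adds $i$ to $W$, and we require that the capacities leaving $i$ then total at least $k$. A move must reduce $\Delta$ to at most $(1-\theta)\Delta$.

For fixed $i$ and $\theta$, minimising $\Psi(X+y)$ is a convex program. We perform the move that minimises $(\Psi(X+y)-\Psi(X))/\theta$, and claim that it satisfies

$$\Psi(X+y)-\Psi(X)\le4\theta\,\big(\Psi(X+2x^*)-\Psi(X)\big).\tag{5}$$

Let $f$ be an optimal flow for $(W,X)$, and let $f^*$ be a flow for $(W^*,x^*)$ that avoids the penalty arcs. Decompose the circulation $f^*-f$ into simple cycles that agree with it in sign on every arc. A simple cycle increases at most one arc out of the root. Put it into class $i$ if it increases the source arc to $i\in W^*$, and into class 0 otherwise.

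Let $y^i$ be the increase that class $i$ causes on the transport arcs. For $i\ne0$, add to $y^i$ the amounts of $x^*$ on the arcs leaving $i$. Then $\sum_iy^i\le2x^*$.

Adding class $i$ to $f$ gives a flow that lies between $f$ and $f^*$ on every arc. It is therefore feasible once $i$ and $y^i$ have been added. Write its cost as $(1-\theta_i)\Delta$. Then $\theta_i\ge0$ and $\sum_i\theta_i=1$. Since $t\mapsto t^\gamma$ is convex and tail is linear,

$$\sum_i\big(\Psi(X+y^i)-\Psi(X)\big)\le\Psi(X+2x^*)-\Psi(X)=:I .$$

There are at most $n+1$ classes, so those with $\theta_i\ge1/(2n+2)$ carry at least half of $\sum_i\theta_i$. One of them increases $\Psi$ by at most $2\theta_iI$. Rounding $\theta_i$ down to a power of two proves (5).

*Growth of the value.* Let $N$ and $N'$ be the values of $X$ before and after a move. Subadditivity and (5) give

$$N'^\gamma-N^\gamma\le4\theta\big((N+\Lambda)^\gamma-N^\gamma\big).$$

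By convexity, this implies $N'\le N+4\Lambda$. If $N\ge\gamma\Lambda$, the right-hand side is at most $4e\theta\gamma\Lambda N^{\gamma-1}$, while the left-hand side is at least $\gamma N^{\gamma-1}(N'-N)$. In that case $N'-N\le4e\theta\Lambda$.

We start from capacities $X_0$ and stop as soon as $\Delta\le\Delta(\emptyset,X_0)/K$. The values $\theta$ of all moves but the last sum to at most $\ln K$. Hence there are $O(n\log K)$ moves, and at the end

$$\mathrm{val}(X)\le\mathrm{val}(X_0)+O(\gamma+\log K)\,\Lambda .\tag{6}$$

Let $f\le X$ be an acyclic optimal flow at this point. We drop the capacities $X$ and round $f$ to an integral flow $f'$ by Lemma 2. The output has as sources $W$ and all centres whose penalty arc is used by $f'$. Its amounts are the sum of

- $f'$ on the transport arcs,
- $X$ on the arcs leaving $W$, and
- $k$ units from $a$ to $\pi(a)$, for each centre $a$ whose penalty arc is used.

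This is feasible for SUPPLY. We run the procedure with two settings and keep the better result.

*First setting.* Take $w_a=1$, $X_0=0$ and $K=4n$. Initially $\Delta=\delta|J|\le n$, so finally $\Delta\le1/4$. In Lemma 2, let $c$ be the penalty cost plus $\mathrm{tail}(\cdot)/(2\,\mathrm{tail}(f))$, omitting the second term if $\mathrm{tail}(f)=0$. Then $c(f')\le3/4$. So $f'$ uses no penalty arc, and $\mathrm{tail}(f')\le\frac32\mathrm{tail}(f)$. By (6) and $\gamma\le\log n$, the output has value $O(\Lambda\log n)$.

*Second setting.* Take $w_a=k^\gamma\ell(a)^q$ and $K=k^\gamma$. Let $X_0$ minimise the convex function $\Psi(X)+\Delta(\emptyset,X)/K$.

To bound this minimum, keep only the arcs of $x^*$ that leave free points. A centre $a\notin W^*$ then lacks at most what it received from other centres. A centre $a\in W^*$ lacks at most $\delta\le\mathrm{out}(a)$. Every arc between $a$ and another centre has length at least $\ell(a)$, so the penalty is at most $2k^\gamma\,\mathrm{tail}(x^*)$. Thus the minimum is at most $3\Lambda^\gamma$.

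It follows that $\mathrm{val}(X_0)\le3\Lambda$, and that finally $\Delta\le3\Lambda^\gamma$. In Lemma 2, let $c$ be the penalty cost plus tail. Then $c(f')\le\Psi(X)+3\Lambda^\gamma$. Since $f'$ is integral, the penalties $w_a$ of the additional sources sum to at most $c(f')$. By Lemma 3, their arcs to $\pi(a)$ have value $\lesssim c(f')^{1/\gamma}$. With (6), the output has value $\lesssim\Lambda\gamma\log k$. □

For $p=q$, the value is linear in the amounts and transport becomes symmetric. As in [3, 16], we can then use capacitated facility location. Its metric version, with arbitrary opening costs and capacities, has a polynomial-time 6-approximation [7].

**Proposition 5** *If $p=q$, one can compute in polynomial time a solution of* SUPPLY *with value $\lesssim\mathrm{OPT}$.*

*Proof* Regard the transport arcs as undirected edges of weight $\hat d^{\,p}$, and take the shortest-path metric. Place $\delta$ clients at each centre. Each centre $a$ is an uncapacitated facility of cost $k\ell(a)^p$. Each free point is a facility of capacity 1 and cost 0. Opening $W^*$ and decomposing $x^*$ into paths gives a solution of cost at most $\mathrm{val}(x^*)$.

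Compute a 6-approximate solution and route its assignments along simple shortest paths. Bypass each free point in the interior of a path by joining its two neighbours, both of which are centres. This multiplies the cost by at most $2^p$. Make each opened centre a source, and send $k$ further units from it to a nearest other centre. The opening costs pay for these units. □

*Proof of Theorem 1* Apply Proposition 1, then Proposition 4 or 5, and then Proposition 3. Put $T:=\min\{\log n,\gamma\log k\}$ in the first case and $T:=1$ in the second. We obtain a $k$-cluster with $\|(L_P)_P\|_\gamma\le C^p\,T\cdot\mathrm{OPT}$ for an absolute constant $C$. Moving the centres into their clusters and taking $p$-th roots gives the ratio $2C\,T^{1/p}$.

Capping the exponents costs a further constant factor and does not increase $q/p$. If $p$ itself was capped, then $T^{1/\log n}\le2$, so the ratio is constant. □

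## 7 Conclusions

For $1<p<q$, we have determined the approximability of metric clustering with lower-bounded sizes up to factors that depend only on the exponents. Table 1 collects the results.

**Table 1** Polynomial-time ratios for fixed exponents. The lower bounds assume P ≠ NP.

| Exponents | In terms of $n$ | In terms of $k$ |
|---|---|---|
| $p=q$ | $O(1)$ | $O(1)$ |
| $1<p<q<\infty$ | $\Theta((\log n)^{1/p})$ | $\Theta((\log k)^{1/p})$ |
| $1<p<q=\infty$ | $\Theta((\log n)^{1/p})$ | $\Omega((\log k)^{1/p})$ |
| $1=p<q<\infty$ | $O(\log n)$ | $O(\log k)$ |
| $p=1$, $q=\infty$ | $O(\log n)$ | $4k-2$ [1] |

Three cases are not settled here. For $p=1<q$, the one-way connection of Section 5 is unavailable, and we prove no matching lower bound. For $q=\infty$, we do not know whether $\log n$ can be replaced by $\log k$ in Theorem 1. For $q<p$, the objective favours concentrating the error in few clusters, and the convexity used throughout our algorithms is lost.
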